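# TILLAGE: Two Copies of the Data Are Necessary and Sufficient for I/O-Optimal Nonconvex Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In out-of-core training, $N=nm$ samples are stored in blocks of size $m$, and the scarce resource is the number of blocks read. Variance reduction over blocks finds a point with $\|\nabla f(x)\|^2\le\epsilon$ in $O(n+\sqrt n\,L\Delta/\epsilon)$ reads. Random sharding is commonly expected to save a further factor $\sqrt m$. We show that the worst-case saving depends instead on how many times the data are stored. For $m\le n$, our method TILLAGE attains the full saving, up to logarithms, from two fixed, read-only copies. It needs no similarity assumption and keeps $O(\log n)$ vectors in memory. Neither further copies nor reshuffling can improve on it. With $1.99$ copies and a cache of $O(n)$ samples, the saving disappears at high accuracy. This holds for every randomized algorithm and every layout, including layouts designed with full knowledge of the data. More generally, we determine the dimension-free read complexity as $\epsilon\to0$, up to logarithms, as a function of the block size, the cache size and the redundancy $r\in[1,2]$.

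## 1 Introduction

### 1.1 The out-of-core double-sum paradigm

We study the nonconvex problem
$$
\min_{x\in\mathbb R^d}\Big[f(x):=\frac1N\sum_{i=1}^N f_i(x)\Big],\qquad N=nm, \tag{1}
$$
when the samples can be fetched only in blocks of size $m$. A partition into $n$ blocks turns (1) into a nested finite sum.

Sokolov, Condat and Richtárik [1] designed SILAGE for such sums, with out-of-core learning as a principal motivation. Their rates involve an across-group similarity constant $\delta_1$ and a within-group constant $\delta_2$. They describe two ways of obtaining favorable constants:

- **Random sharding** should make each block representative of the dataset, and hence make $\delta_1$ small.
- **Deliberate stratification** uses preprocessing to choose the partition.

Their analysis takes the partition as given and counts component gradients. On block storage, however, one sample costs as much as its whole block, and the layout is a design decision. This leads to our question: *how should a dataset be stored, and how many blocks must then be read?*

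### 1.2 Related work and contributions

SPIDER [2] and PAGE [3] solve (1) with $O(N+\sqrt N L\Delta/\epsilon)$ component gradients. This is optimal, even for individually smooth components [4]. Treating blocks as components gives $O(n+(L+\sqrt n\,\delta_1)\Delta/\epsilon)$ reads [5]. If random sharding guaranteed $\delta_1\approx L/\sqrt m$, this would become
$$
O\big(n+(1+\sqrt{n/m})\,L\Delta/\epsilon\big). \tag{2}
$$
But such guarantees need restrictions on the dimension or on the losses; see, for example, [6].

CorgiPile [7] and Corgi$^2$ [8] analyze particular shuffling schemes for SGD on block storage. Narayanan et al. [9] study estimation from block reads. Lee et al. [10] speed up distributed convex optimization with extra resampled data, whose amount grows with the length of the run.

For lower bounds, the usual approach makes all samples in a block identical. This requires the adversary to know the partition. Arjevani and Shamir [11] point out that their communication lower bounds do not cover random partitions.

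Our contributions are the following.

- **Two copies suffice.** We store the data once by rows and once by columns. An inclusion–exclusion estimator then has variance proportional to $1/s^2$ after $2s$ reads. TILLAGE (*Two Interlaced Layouts, Low-Access Gradient Estimator*) uses it to attain (2), up to logarithms, in every dimension (Theorem 1).
- **A lower bound against all layouts.** We construct a random instance on which every successful run has poor locality with respect to all partitions simultaneously (Theorem 2).
- **The storage–cache–read trade-off.** We prove matching bounds, up to logarithms, for every redundancy between one and two (Theorem 3).

**Table 1.** Worst-case reads divided by $L\Delta/\epsilon$, for small $\epsilon$, $m\le n$ and a cache of $O(n)$ samples.

| Method or bound | Copies | Reads |
|---|---|---|
| Gradient descent | 1 | $O(n)$ |
| SPIDER or PAGE on samples [2, 3] | 1 | $O(\sqrt{nm})$ |
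| PAGE on blocks [5]; SILAGE with one active group [1] | 1 | $O(\sqrt n)$ |
| **Any algorithm, any layout** | fixed $r<2$ | $\tilde\Omega(\sqrt n)$ |
| **TILLAGE** | 2 | $\tilde O(\sqrt{n/m})$ |
| **Any algorithm, even with rewriting** | any | $\tilde\Omega(\sqrt{n/m})$ |

Several ingredients are borrowed. The estimator is related to dual-frame surveys [12] and to Smolyak's combination formula [13]. Gradient coding [14] also replicates data, in order to tolerate stragglers. Our nested checkpoints follow [15, 16], and our normalized steps follow [2]. The lower bound uses random rotations [17, 18], weighted majority [19] and majority amplification by expanders [20, 21]. The idea of learning a hidden sample from an algorithm's responses comes from adaptive data analysis [22].

**Terminology.** A point is *$\epsilon$-stationary* if $\|\nabla f(x)\|^2\le\epsilon$. A function is *$\mu$-smooth* if its gradient is $\mu$-Lipschitz. The letters $c,C$ denote positive universal constants that may change between occurrences. Tildes hide powers of $\log N$.

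## 2 Assumptions

**Assumption 1 (Bounded initial gap).** $f(0)-\inf f\le\Delta$.

**Assumption 2 (Mean-squared smoothness).** The $f_i$ are differentiable and, for all $x,y$,
$$
\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2 .
$$

We combine the incremental first-order oracle with the external-memory model [23].

- A *layout of redundancy $r$* is a list of $rn$ blocks, where $rn$ is an integer. Each block contains at most $m$ samples, and each sample occurs at least once. The layout is fixed before the run and is known to the algorithm. It may be random, and it may depend arbitrarily on $f_1,\dots,f_N$.
- The *cache* holds at most $M$ samples and is initially empty. A *read* brings samples from one block into the cache, evicting others as needed.
- A *query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. It is allowed only while sample $i$ is cached.

Only reads are charged. Computation and memory for vectors are unrestricted. The number of queries may have any finite bound that does not depend on $d$.

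Let $\mathcal R(r,M)$ be the smallest read budget with which some layout rule and randomized algorithm return an $\epsilon$-stationary point with probability at least $2/3$. This must hold for every dimension and every instance satisfying Assumptions 1 and 2.

## 3 TILLAGE Algorithm and Convergence Results

Identify the samples with pairs $(i,j)\in\mathbb Z_n\times[m]$. Store $(i,j)$ in *row* $i$ and in *column* $i+j \bmod n$. This gives $2n$ blocks of size $m$. A row and a column share at most $\lceil m/n\rceil$ samples.

Given $x,y$, put $v_{ij}=\nabla f_{(i,j)}(x)-\nabla f_{(i,j)}(y)$. Draw $s$ rows and $s$ columns independently and uniformly. Let $R_i$ be $n/s$ times the number of draws of row $i$, and define $C_l$ likewise for column $l$. Set
$$
D_s(x,y):=\frac1N\sum_{i,j}\big(R_i+C_{i+j}-R_iC_{i+j}\big)\,v_{ij}. \tag{3}
$$
This can be evaluated one block at a time. Use weights $R_i(1-C_{i+j})$ on the drawn rows and weights $C_{i+j}$ on the drawn columns.

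**Lemma 1 (Quadratic variance decay).** *Let $\Gamma:=\sqrt{1+n/m}$. The estimator (3) is unbiased for $\nabla f(x)-\nabla f(y)$, and its variance is at most $\Gamma^2L^2\|x-y\|^2/s^2$.*

Thus an increment over $s$ steps, estimated with $2s$ reads, has a variance bound independent of $s$. The algorithm writes each gradient as an exact gradient plus logarithmically many such increments.

> **Algorithm 1: TILLAGE**
>
> **Input:** step length $\eta$ and horizon $T$. Set $K=\lceil\log_2n\rceil$ and $x^0=0$.
>
> **For** $t=0,\dots,T-1$:
> 1. If $2^K$ divides $t$, set $g^t=\nabla f(x^t)$.
> 2. Otherwise, let $s$ be the largest power of two dividing $t$, and set $g^t=g^{t-s}+D_s(x^t,x^{t-s})$ with fresh draws.
> 3. Set $x^{t+1}=x^t-\eta g^t/\|g^t\|$, with $0/\|0\|:=0$.
>
> **Output:** a uniformly random point among $x^0,\dots,x^{T-1}$.

### 3.1 Convergence with two copies

**Theorem 1.** *Let $n\ge2$ and let Assumptions 1 and 2 hold. Take $\eta=\sqrt\epsilon/(48\Gamma L\sqrt K)$ and $T=\lceil12\Delta/(\eta\sqrt\epsilon)\rceil$. Then TILLAGE returns an $\epsilon$-stationary point with probability at least $2/3$, using*
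$$
O\Big(n+\sqrt{1+n/m}\;\frac{L\Delta}{\epsilon}\log^{3/2}n\Big)
$$
*reads. It caches one block and stores $O(\log n)$ vectors and $O(n)$ counters.*

Each read leads to at most $2m$ gradient evaluations. For $m\le n$, the total is therefore $\tilde O(N+\sqrt NL\Delta/\epsilon)$, so the method is also near-optimal in the usual oracle model.

### 3.2 Lower bounds and the optimal trade-off

A *$(k,w)$-system* is a list of $k$ disjoint subsets of $[N]$, each of size $w$. A set of samples *sweeps* a system if it meets at least $k/8$ of these subsets. For example, sweeping a partition into blocks requires samples from at least $n/8$ blocks.

**Theorem 2 (Every system is swept).** *There is a universal $c>0$ with the following property. Let $N\ge200$, $kw\le N$ and $Q\ge1$, and suppose that*
$$
T:=\Big\lfloor \frac{c\,L\Delta}{\epsilon\ln^{3/2}N}\sqrt{\frac wN}\Big\rfloor\ge64N\ln(N+1).
$$
*There is a random finite-dimensional instance satisfying Assumptions 1 and 2, with each $f_i$ being $L\sqrt{N/(kw)}$-smooth, for which the following holds.*

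*Consider any randomized algorithm that receives $Q$ bits of advice about the instance and makes at most $Q$ queries, to samples $i_1,i_2,\dots$. With probability at least $0.99$, if its output is $\epsilon$-stationary, then there are times $t_0\le\dots\le t_T$ such that every $(k,w)$-system is swept by at least $T/64$ of the sets*
$$
\{i_t:\ t_{j-1}\le t\le t_j\},\qquad j=1,\dots,T.
$$

The instance is a fixed tree of challenges. To leave a node, the algorithm must query samples from many prescribed sets, and the child it reaches records samples that it used. Later challenges target the systems that earlier records failed to sweep.

The difficulty is to force this record. The component gradients must share a common direction, or their average would be small. An algorithm that averages many of them leaves only a faint trace of their identities. We amplify that trace in $O(\log N)$ smooth stages, without creating stationary points or disclosing the gradients of unqueried samples.

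**Theorem 3 (Read complexity).** *Let $r=2-\alpha\in[1,2]$, let $4m\le M\le N/50$, and suppose $L\Delta/\epsilon\ge CN^{3/2}\ln^{5/2}N$. Define*
$$
\Phi:=n\left(\frac{\alpha^{3/2}}{\sqrt{\alpha n+M}}+\frac1{\sqrt{\min\{N,n^2\}+M}}\right).
$$
*Then*
$$
\frac{c\,\Phi}{\log^{3/2}N}\cdot\frac{L\Delta}\epsilon\;\le\;\mathcal R(r,M)\;\le\;C\,\Phi\log^{3/2}n\cdot\frac{L\Delta}\epsilon .
$$
*The upper bound uses a deterministic layout that is independent of the data. Moreover, $\tilde\Omega(\sqrt{n/m}\,L\Delta/\epsilon)$ reads are necessary at every finite redundancy, even if blocks can be rewritten for free.*

**Corollary 1 (Threshold at two copies).** *Under the conditions of Theorem 3, let $m\le n$ and $M=O(n)$. For fixed $r\ge1$,*
$$
\mathcal R(r,M)=\begin{cases}\tilde\Theta\big(\sqrt n\,L\Delta/\epsilon\big),&r<2,\\[2pt] \tilde\Theta\big(\sqrt{n/m}\,L\Delta/\epsilon\big),&r\ge2.\end{cases}
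$$
*The same holds if every $f_i$ is required to be $L$-smooth.*

### 3.3 Comparison with closely related baselines

**SILAGE and PAGE.** With one active group per iteration, the $n>m$ version of SILAGE uses $O(n+(L+\sqrt n(\delta_1+\delta_2))\Delta/\epsilon)$ reads. Its worst-case bound, like that of PAGE on blocks, has leading factor $\sqrt nL$. In the regime of Corollary 1, this is optimal for one copy, however the partition is chosen. TILLAGE saves a factor $\sqrt m$ up to logarithms, which is $N^{1/4}$ when $m=n$. Unlike SILAGE, it makes one exact pass per epoch.

**Shuffle buffers.** For one copy, Theorem 3 gives $\tilde\Theta\big(L\Delta/(\epsilon\sqrt{n+M})\big)$ passes over the data. When $m\le n$, a buffer can therefore match the second copy only if it holds a $1/\operatorname{polylog}N$ fraction of the dataset.

## 4 Additional Results

The upper bound can also exploit the flattened similarity constant of [1, 5].

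**Proposition 1.** *Replace Assumption 2 by $L_0$-smoothness of $f$ together with*
$$
\frac1N\sum_i\|\nabla (f_i-f)(x)-\nabla (f_i-f)(y)\|^2\le\delta_{\rm flat}^2\|x-y\|^2 .
$$
*Then $\tilde O\big(n+(L_0+\Gamma\delta_{\rm flat})\Delta/\epsilon\big)$ reads from two copies suffice.*

Our results have three limitations. First, the hard instance has exponentially large dimension, so it does not contradict the benefits of random sharding in low dimension. Second, the lower bounds require high accuracy, whereas Theorem 1 holds for every $\epsilon$. Third, for $m>n$ we do not determine the value of redundancy beyond two.

## A Auxiliary results

**Lemma 2 (Normalized descent).** *Let $f$ be $L$-smooth and satisfy Assumption 1. Let $x^0=0$ and $x^{t+1}=x^t-\eta g^t/\|g^t\|$. Suppose that*
$$
\mathbb E\|g^t-\nabla f(x^t)\|\le\frac{\sqrt\epsilon}{12}\ \text{ for all }t,\qquad \eta\le\frac{\sqrt\epsilon}{6L},\qquad T\eta\ge\frac{12\Delta}{\sqrt\epsilon}.
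$$
*Then a uniformly random point among $x^0,\dots,x^{T-1}$ is $\epsilon$-stationary with probability at least $2/3$.*

*Proof.* Smoothness gives
$$
f(x^{t+1})\le f(x^t)-\eta\|\nabla f(x^t)\|+2\eta\|g^t-\nabla f(x^t)\|+L\eta^2/2 .
$$
Summing shows that the expected gradient norm of the output is at most $\sqrt\epsilon/3$. Apply Markov's inequality. ∎

We write $z^+$ for the coordinatewise positive part of $z$.

**Lemma 3 (Positive parts).** *If $F(y,z)$ is $\mu$-smooth and even in each coordinate of $z$, then $F(y,z^+)$ is $\mu$-smooth. Its derivative in $z_\tau$ vanishes when $z_\tau\le0$.*

*Proof.* Evenness gives $\partial_{z_\tau}F=0$ at $z_\tau=0$. Hence the gradient of the composition is $(\nabla F)(y,z^+)$, and $z\mapsto z^+$ is nonexpansive. ∎

**Lemma 4 (Rescaling by a variable).** *Let $G$ be $\mu$-smooth, with $|G|\le\mu R^2$ and $\|\nabla G\|\le\mu R$. Suppose that near each point $X$, it depends only on a set $I$ of coordinates with $\|X_I\|\le3R$. For $0<\beta\le1/R$, define*
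$$
\Pi(a,X)=(\beta a)^2G\big(X/(\beta a)\big)\quad(a>0),\qquad \Pi(a,X)=0\quad(a\le0).
$$
*Then $\Pi$ is $C\mu$-smooth and $|\partial_a\Pi|\le C\mu(\beta R)^2a^+$.*

*Proof.* For $a>0$ and $Y=X/(\beta a)$,
$$
\nabla_X\Pi=\beta a\nabla G(Y),\qquad \partial_a\Pi=\beta^2a\big(2G(Y)-\langle\nabla G(Y),Y\rangle\big).
$$
Almost everywhere, the second derivatives are
$$
\nabla^2G,\qquad \beta(\nabla G-\nabla^2G\,Y),\qquad \beta^2\big(2G-2\langle\nabla G,Y\rangle+Y^\top\nabla^2G\,Y\big).
$$
In each product, $Y$ may be replaced by $Y_I$. This gives the bounds for $a>0$. Both $\Pi$ and its gradient tend to zero uniformly as $a\downarrow0$. ∎

For $\theta>0$, fix a smooth convex function $\rho_\theta$ with $\rho_\theta=0$ on $(-\infty,\theta/2]$, $\rho_\theta'=1$ on $[\theta,\infty)$ and $\rho_\theta''\le C/\theta$. If $\mathcal P$ is the projection onto a closed convex cone, then $\rho_\theta(\|\mathcal Pz\|)$ has gradient
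$$
\rho_\theta'(\|\mathcal Pz\|)\,\mathcal Pz/\|\mathcal Pz\|.
$$
This gradient has norm at most $1$ and is $C/\theta$-Lipschitz.

Fix also a smooth odd function $\psi$ with $0\le\psi'\le1$, $\psi'=1$ on $[-1,1]$ and $\psi'=0$ outside $[-2,2]$. Define
$$
h(z,q)=q^2\psi(z/|q|),\qquad h(z,0)=0 .
$$
Direct differentiation shows that $h$ is $C$-smooth, with
$$
|h|\le Cq^2,\qquad 0\le\partial_1h\le|q|,\qquad |\partial_2h|\le C|q|.
$$
It is even in $q$, and $\partial_1h=|q|$ when $|z|\le|q|$.

Call a vector $z$ *on* if $1/2\le\|z^+\|\le2$, and *off* otherwise.

**Lemma 5 (Switch).** *Let $q\ge0$ be a vector with $3\theta\le\|q\|\le1/10$. Suppose that*
$$
z=\nabla\rho_\theta(\|z^+\|)+\big(\partial_1h(z_\tau,q_\tau)\big)_\tau+e,\qquad \|e\|\le\theta+\|z^+\|/10 .
$$
*Then $z$ is on.*

*Proof.* We have $z_\tau\ge\partial_1h(z_\tau,q_\tau)-|e_\tau|$. In each of the cases $z_\tau>q_\tau$, $|z_\tau|\le q_\tau$ and $z_\tau<-q_\tau$, it follows that $q_\tau\le z_\tau^++|e_\tau|$. Hence $3\theta\le1.1\|z^+\|+\theta$, so $\rho_\theta'(\|z^+\|)=1$.

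Now take the inner product of the equation with $z^+/\|z^+\|$. This gives $\big|\|z^+\|-1\big|\le0.1+\theta+0.1\|z^+\|$, and $\theta\le1/30$. ∎

## B Proofs of the upper bounds

**Proof of Lemma 1.** For later use, we prove the claim when the layout covers only $n'\le n$ rows. In that case $n'$ replaces $n$ in the layout and in the weights, and the target is $N^{-1}\sum v_{ij}$ over these rows.

Let $V_{il}$ be the sum of the $v$'s in the intersection of row $i$ and column $l$. The error is
$$
-\frac1N\sum_{i,l}(1-R_i)(1-C_l)V_{il}.
$$
The vectors $(1-R_i)_i$ and $(1-C_l)_l$ are independent and centered. Each has covariance $(n'/s)(I-\mathbf 1\mathbf 1^\top/n')$. Their tensor product is therefore centered, with covariance at most $(n'/s)^2I$. By Cauchy–Schwarz and Assumption 2, the variance is at most
$$
\frac{n'^2}{s^2N^2}\sum_{i,l}\|V_{il}\|^2\le\frac{n'^2\lceil m/n'\rceil}{s^2N}L^2\|x-y\|^2\le\frac{\Gamma^2}{s^2}L^2\|x-y\|^2 .\qquad∎
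$$

**Proof of Theorem 1.** Replacing $t$ by $t-s$ deletes the last nonzero binary digit of $t$. Hence $g^t-\nabla f(x^t)$ is a sum of at most $K$ errors of estimators (3).

Each error is centered conditionally on everything that precedes its draw, so the errors are orthogonal in $L^2$. Since $\|x^t-x^{t-s}\|\le s\eta$, Lemma 1 gives
$$
\mathbb E\|g^t-\nabla f(x^t)\|^2\le K\Gamma^2L^2\eta^2 . \tag{4}
$$
Lemma 2 now applies.

Each of the $K$ possible values of $s$ accounts for at most $2T$ reads. Exact gradients account for at most $n+T$. Only the pairs $(x^{t'},g^{t'})$ with $t'$ obtained by deleting low binary digits of $t$ within the current epoch need to be retained. ∎

**Proof of Proposition 1.** Draw one additional uniform sample $o$. Apply (3) to the vectors $v_{ij}-v_o$, and add $v_o$ to the result. This estimator is unbiased. By the proof of Lemma 1, its variance is at most $2\Gamma^2\delta_{\rm flat}^2\|x-y\|^2/s^2$. Repeat the preceding proof with $\eta=c\sqrt\epsilon/(L_0+\Gamma\delta_{\rm flat}\sqrt K)$. ∎

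**Proof of the upper bound in Theorem 3.** Store $\alpha n$ blocks once. Store the remaining $(1-\alpha)n$ blocks by rows and columns. We take normalized steps and track the gradients of the two parts separately.

Consider a part $\mathcal W$ of $b$ blocks, and put $\beta=b/n$. The function $f_{\mathcal W}=N^{-1}\sum_{i\in\mathcal W}f_i$ is $\sqrt\beta L$-smooth. Divide the trajectory into segments of length at most $\ell$, and update the estimate of $\nabla f_{\mathcal W}$ only at their endpoints. Write $v_i$ for the change of $\nabla f_i$ over a segment.

Each epoch begins with an exact pass over $\mathcal W$. There are three ways to continue.

1. *Blocks.* An epoch has $b$ segments. After each, add $(b/N)\sum v_i$, summed over a uniformly random block.
2. *Cache.* An epoch has $\lfloor M/4\rfloor$ segments. During the exact pass, retain that many independent uniform samples of $\mathcal W$. After each segment, add $\beta v_i$ for the next retained sample.
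3. *Two copies.* For the replicated part, use the recursion of Algorithm 1 with segments in place of steps.

In options 1 and 2, each increment is conditionally unbiased and has second moment at most $\beta L^2\ell^2$. For option 3 we use (4). Including the drift within a segment, the root-mean-square errors are at most
$$
2\sqrt{\beta b}\,L\ell,\qquad 2\sqrt{\beta M}\,L\ell,\qquad 2\sqrt K\,\Gamma L\ell,
$$
respectively. Choose $\ell$ to make the relevant bound equal to $\sqrt\epsilon/24$.

Let $\eta$ be the minimum of $\sqrt\epsilon/(6L)$ and the segment lengths of the nonempty parts. Round each $\ell$ down to a multiple of $\eta$. Lemma 2 applies after $O(\Delta/(\ell\sqrt\epsilon))$ segments. Apart from the first pass, the three options therefore use
$$
O\Big(\frac{n\beta^{3/2}}{\sqrt b}\Big),\qquad O\Big(\frac{n\beta^{3/2}}{\sqrt M}\Big),\qquad O\big(\Gamma K^{3/2}\big)
$$
times $L\Delta/\epsilon$ reads. The cache has room for two sets of retained samples and one block.

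Use the better of options 1 and 2 on the singly stored part, and the better of options 2 and 3 on the other part. Since $\Gamma\asymp n/\sqrt{\min\{N,n^2\}}$, the bound follows. The accuracy condition absorbs the first pass. ∎

## C Proof of Theorem 2

Apart from the parameters of Theorem 2, notation in this appendix is local. Put $\Lambda=\ln N$ and $S=256Nk$. The dimension $D$ used below will be chosen last, and none of the estimates depends on it.

### C.1 A tree of challenges

A *history* is a finite sequence of subsets of $[N]$. To each history we assign $S$ *slots* $H_1,\dots,H_S\subset[N]$, obtained by concatenating $256N$ systems. A set *answers* the history if it meets more than $S/4$ slots.

**Lemma 6.** *The slots can be assigned so that the following holds. If $A_j$ answers $(A_1,\dots,A_{j-1})$ for every $j\le T$, then every system is swept by at least $T/64$ of the $A_j$.*

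*Proof.* Give each system weight $2^{-u}$, where $u$ is the number of sets in the history that sweep it. Draw $256N$ systems independently, in proportion to these weights.

For a fixed $A$, the fraction of slots that it meets exceeds its expectation by more than $1/16$ with probability at most $e^{-2N}$, by Hoeffding's inequality. Fix a draw for which this happens for none of the $2^N$ sets $A$.

An answer then meets, on weighted average, at least $3/16$ of the sets of a system. It therefore sweeps systems carrying at least $1/16$ of the weight. Appending it to the history multiplies the total weight by at most $31/32$.

There are at most $(N+1)^N$ systems. After $T$ answers, each system thus satisfies $2^{-u}\le(N+1)^Ne^{-T/32}\le e^{-T/64}$. ∎

For a universal even $B$, there is a $B$-regular multigraph on $[S]$ whose normalized adjacency matrix has second singular value at most $1/6$. A fixed power of a bounded-degree expander will do [20]. Denote the neighbors of $s$ by $\nu_1(s),\dots,\nu_B(s)$. For $\mathcal X\subset[S]$,
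$$
|\mathcal X|\le S/4\ \Longrightarrow\ \#\{s:\ s\text{ has at least }B/2\text{ neighbors in }\mathcal X\}\le|\mathcal X|/2 . \tag{5}
$$
Indeed, apply the normalized adjacency matrix to the centered indicator of $\mathcal X$. The result has squared norm at most $|\mathcal X|/36$, and each vertex counted in (5) contributes at least $1/16$.

Let $K=\lceil\log_2S\rceil=O(\Lambda)$. Given a history, define disjoint finite alphabets $\Sigma_{\ell,s}$ for $0\le\ell\le K$ and $s\in[S]$. Each symbol has a *label*, which is a subset of $[N]$.

- $\Sigma_{0,s}$ has one symbol for each $i\in H_s$, with label $\{i\}$.
- For $\ell\ge1$, a symbol of $\Sigma_{\ell,s}$ is a pair $\tau=(I,(\tau_b)_{b\in I})$. Here $I\subset[B]$, $|I|=B/2$ and $\tau_b\in\Sigma_{\ell-1,\nu_b(s)}$. Its label is the union of the labels of the $\tau_b$.

Every level-$K$ label answers the history. To see this, suppose that $A$ meets at most $S/4$ slots. Let $\mathcal X_\ell$ be the set of $s$ for which some symbol in $\Sigma_{\ell,s}$ has its label contained in $A$. By (5), $|\mathcal X_\ell|\le2^{-\ell}S/4$, so $\mathcal X_K$ is empty.

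Now build a tree of depth $T$. The root has the empty history. Each node of depth less than $T$ has one child for each of its level-$K$ symbols. The child's history is obtained by appending that symbol's label.

### C.2 Amplifying the identity of a sample

Fix a slot $H$. Put $\gamma=1/100$ and $\sigma_\ell^2=(1+\gamma)^\ell$. Let $E=O(\Lambda)$ be the first index with $\sigma_E\ge\sqrt N/\gamma$.

For $0\le\ell\le E$, take a separate copy of $\mathbb R^D$ with a uniformly random orthonormal frame $u^\ell,(u_i^\ell)_{i\in H}$. Define the *keys*
$$
\xi_i^\ell=u^\ell+\sigma_\ell u_i^\ell,\qquad i\in H,
$$
and let $\Xi_\ell$ be the matrix with these columns. Since $\Xi_\ell^\top\Xi_\ell=\mathbf 1\mathbf 1^\top+\sigma_\ell^2I$,
$$
|\mathbf 1^\top\lambda|\le\|\Xi_{\ell-1}\lambda\|\le\|\Xi_\ell\lambda\|\le\sqrt{1+\gamma}\,\|\Xi_{\ell-1}\lambda\|. \tag{6}
$$

For $y=(y^0,\dots,y^E)$ and $1\le\ell\le E$, put $\bar y^\ell=(y^{\ell-1},y^\ell)$ and
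$$
p_i^\ell=\langle y^{\ell-1},\xi_i^{\ell-1}\rangle+\langle y^\ell,\xi_i^\ell\rangle-2\gamma\|\bar y^\ell\|,\qquad
\Psi_\ell(y)=\max_{\lambda\ge0,\ \|\Xi_\ell\lambda\|\le1}\langle\lambda,p^\ell\rangle .
$$
The *amplifier* and its *output* are
$$
\mathcal A(y)=\sum_{\ell=1}^E\rho_{1/2}(\Psi_\ell(y)),\qquad o_i(y)=\frac{\langle y^E,\xi_i^E\rangle-2\|y^E\|}{\sigma_E}\quad(i\in H).
$$

**Lemma 7.**

*(a) Each summand of $\mathcal A$ is $C$-smooth and has gradient norm at most $C$. The map $o$ is $2$-Lipschitz, with second derivative bounded by $C$ where $\|y^E\|\ge1/8$.*

*(b) Let $\bar\xi$ be the average of the keys $\xi_i^0$, placed in block $0$. If $\|y-\bar\xi-\nabla\mathcal A(y)\|\le\gamma$, then $o(y)$ is on.*

*(c) Let $J\subset H$, and let $\hat\xi_i^\ell$ be the projection of $\xi_i^\ell$ onto the span of $\{\xi_{i'}^\ell:i'\in J\}$. Suppose that, for some $\zeta<\gamma/(2N+2)$,*
$$
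|\langle y^\ell,\xi_i^\ell-\hat\xi_i^\ell\rangle|\le\zeta\|y^\ell\|\qquad\text{for all }\ell\text{ and all }i\in H\setminus J.
$$
*Then $o_i(y)\le0$ for $i\notin J$. Moreover, $\mathcal A(y)$ and $\nabla\mathcal A(y)$ are unchanged when all keys outside $J$ are deleted.*

*Proof.* (a) By (6), the matrix $\mathcal T=\Xi_{\ell-1}\Xi_\ell^\dagger$ has norm at most $1$. The number $\Psi_\ell$ is the norm of the projection of
$$
\mathcal T^\top y^{\ell-1}+y^\ell-2\gamma\|\bar y^\ell\|u^\ell
$$
onto the cone generated by the level-$\ell$ keys. The summand vanishes when $\|\bar y^\ell\|\le1/8$. Elsewhere, the displayed map has bounded first and second derivatives. This proves the first claim. The claims about $o$ follow from $\|\Xi_E\|/\sigma_E\le\sqrt{1+\gamma^2}$ and $\|\mathbf 1\|/\sigma_E\le\gamma$.

Let $\lambda^\ell$ be $\rho_{1/2}'(\Psi_\ell)$ times the maximizer in the definition of $\Psi_\ell$. The gradient of the $\ell$-th summand with respect to $\bar y^\ell$ is
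$$
(\Xi_{\ell-1}\lambda^\ell,\ \Xi_\ell\lambda^\ell)-2\gamma(\mathbf 1^\top\lambda^\ell)\,\bar y^\ell/\|\bar y^\ell\| . \tag{7}
$$

(b) Let $\lambda^0$ be the uniform probability vector on $H$, and let $\lambda^{E+1}=0$. By (7),
$$
y^\ell=\Xi_\ell(\lambda^\ell+\lambda^{\ell+1})+e^\ell,\qquad\|e^\ell\|\le5\gamma .
$$
Since $1\le\|\Xi_0\lambda^0\|\le\sqrt2$, we have $\|y^\ell\|\le3$ for all $\ell$.

Suppose that $\|\Xi_{\ell-1}\lambda^{\ell-1}\|\ge1$. Test the maximum defining $\Psi_\ell$ with $\lambda^{\ell-1}/\|\Xi_\ell\lambda^{\ell-1}\|$. Keys in the same level have positive inner products, so (6) gives
$$
\Psi_\ell\ge(1+\gamma)^{-1/2}-5\gamma-5\gamma-10\gamma>1/2 .
$$
Thus $\|\Xi_\ell\lambda^\ell\|=1$, and by induction this holds for $\ell=E$.

It follows that $(1+\gamma^2)^{-1/2}\le\sigma_E\|\lambda^E\|\le1$. Substituting $y^E=\Xi_E\lambda^E+e^E$ gives $\|o(y)-\sigma_E\lambda^E\|\le10\gamma$. Since $\lambda^E\ge0$, the output is on.

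(c) Put $j=|J|$. For $i\notin J$,
$$
\hat\xi_i^\ell=\frac1{j+\sigma_\ell^2}\sum_{i'\in J}\xi_{i'}^\ell,\qquad \|\hat\xi_i^\ell\|\le1.
$$
This gives $o_i(y)\le0$.

Fix $\ell\ge1$ with $\bar y^\ell\ne0$, since otherwise the summand vanishes nearby. Write $\sigma=\sigma_\ell$. Replacing the denominator of $\hat\xi_i^{\ell-1}$ by $j+\sigma^2$ changes that vector by at most $\gamma\sigma^2/(j+\sigma^2)$. Accounting for the shift in $p^\ell$, we obtain, for $i\notin J$,
$$
p_i^\ell\le\frac{\sum_{i'\in J}p_{i'}^\ell}{j+\sigma^2}+\Big(\frac{\gamma\sigma^2-2\gamma\sigma^2}{j+\sigma^2}+2\zeta\Big)\|\bar y^\ell\|<\frac{\sum_{i'\in J}p_{i'}^\ell}{j+\sigma^2}. \tag{8}
$$

Now $\Psi_\ell^2/2$ is the maximum over $\lambda\ge0$ of the strictly concave function $\langle\lambda,p^\ell\rangle-\|\Xi_\ell\lambda\|^2/2$. Let $\lambda^*$ maximize this function among nonnegative vectors supported on $J$. Optimality gives $p_{i'}^\ell\le\mathbf 1^\top\lambda^*+\sigma^2\lambda_{i'}^*$ for $i'\in J$.

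Summing these inequalities and using (8) yields $p_i^\ell<\mathbf 1^\top\lambda^*$ for $i\notin J$. These are the remaining optimality conditions, so $\lambda^*$ is also the unrestricted maximizer. Formula (7) completes the proof. ∎

### C.3 The gadget at a node

Fix a node, and give each slot $s$ an independent amplifier $(\mathcal A_s,o_s)$. The gadget variable $X=(y,z)$ consists of the amplifier variables $y_s$ and of *registers* $z_{\ell,s}\in\mathbb R^{\Sigma_{\ell,s}}$ for $1\le\ell\le K$. We also write $z_{0,s}:=o_s(y_s)$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[1/2,2]$ and supported in $[1/4,4]$. For $\tau=(I,(\tau_b))\in\Sigma_{\ell,s}$, set
$$
q_\tau=\kappa_1\prod_{b\in I}\chi\big(\|z^+_{\ell-1,\nu_b(s)}\|\big)\,z^+_{\tau_b}.
$$
Here $\kappa_1$ is a small universal constant. With $\theta_1=\kappa_12^{-B/2}/3$, define
$$
W_i(X)=\frac Nw\sum_{s:\,i\in H_s}\langle y_s^0,\xi^0_{s,i}\rangle+\sum_s\mathcal A_s(y_s)+\sum_{\ell\ge1,\,s}\Big[\rho_{\theta_1}(\|z_{\ell,s}^+\|)+\sum_{\tau\in\Sigma_{\ell,s}}h(z_\tau,q_\tau)\Big].
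$$
Let $W$ be the average of the $W_i$. Its first term is $\sum_s\langle y_s^0,\bar\xi_s\rangle$.

**The coupling terms.** Before taking positive parts, $q_{\ell,s}=(q_\tau)_{\tau\in\Sigma_{\ell,s}}$ is $\kappa_1$ times a direct sum of boundedly many tensor products of maps $z\mapsto\chi(\|z\|)z$. Hence this map and its first two derivatives are bounded by $C\kappa_1$.

By Lemmas 3 and 7(a), each sum $\sum_{\tau\in\Sigma_{\ell,s}}h(z_\tau,q_\tau)$ is therefore $C$-smooth with bounded gradient. Its gradient with respect to an input register $z$ has norm at most $C\kappa_1^2$, and vanishes if $\|z^+\|\le1/4$. Each register is an input to at most $B$ such sums.

We fix $\kappa_1$ so small that:

- $\|q_{\ell,s}\|\le1/10$ and $\theta_1\le\gamma/2$;
- the next level contributes at most $\|z_{\ell,s}^+\|/10$ to the gradient in $z_{\ell,s}$;
- level $1$ contributes at most $\gamma/2$ to the gradient in $y_s$.

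If at least $B/2$ inputs of $(\ell,s)$ are on, then $\|q_{\ell,s}\|\ge\kappa_12^{-B/2}=3\theta_1$.

**Normalization.** Put $\bar W_i(X)=W_i(\sqrt SX)/S$, with average $\bar W$, and let $X^\circ=(y,z^+)$. Each of the $O(S\Lambda)$ blocks $y_s^\ell$ and $z_{\ell,s}$ occurs in boundedly many terms. Thus $\bar W$ is $C$-smooth and
$$
\|\nabla\bar W\|\le C\sqrt\Lambda,\qquad |\bar W(X)|\le C\sqrt\Lambda\,\|X^\circ\|+C\Lambda .
$$
The last bound holds because $|h|\le Cq^2$, while the other terms depend only on $X^\circ$ and vanish at zero.

The difference $\bar W_i-\bar W$ is a linear function $\langle g_i,X\rangle$. A sample lies in at most a $1/k$ fraction of the slots, and in a $w/N$ fraction on average. Hence
$$
\frac1N\sum_i\|g_i\|^2\le\frac{CN}w,\qquad \max_i\|g_i\|\le\frac{CN}{w\sqrt k}. \tag{9}
$$

Let $\varphi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
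$$
G_i(X)=\varphi(\|X^\circ\|/R)\,\bar W_i(X),
$$
with average $G$. For $R\ge\sqrt\Lambda$, the function $G$ is $C$-smooth and $\|\nabla G\|\le C\sqrt\Lambda$, with constants independent of $R$. Fix $R=C\sqrt\Lambda$ large enough that $R\ge\sqrt K$ and $\|\nabla G\|\le R/2$.

Lemma 4 applies to $G$ with $\mu=C$, and to $G_i$ with $\mu=C(1+\|g_i\|)$. Only its locality condition remains to be checked. If $\|X^\circ\|>2R$, the functions vanish nearby. Otherwise, they are locally independent of every $z_\tau$ with $\sqrt Sz_\tau<-2q_\tau$, where $q$ is evaluated at $\sqrt SX$. The remaining negative coordinates of $z$ have total norm at most $\sqrt K\le R$.

**Lemma 8.** *Let $c_0=\theta_1/3$, and let $Z$ be the level-$K$ part of $X$. If $\|X-\nabla G(X)\|\le c_0$, then $\|Z^+\|\ge1/4$.*

*Proof.* We have $\|X\|<R$, so the cutoff equals $1$ nearby. Thus $\tilde X=\sqrt SX$ satisfies $\|\tilde X-\nabla W(\tilde X)\|^2\le c_0^2S$.

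Call $(\ell,s)$ *faulty* if this residual has norm greater than $\theta_1$ on $z_{\ell,s}$, or on $y_s$ when $\ell=0$. At most $S/9$ pairs are faulty. Let $\mathcal X_\ell$ be the set of registers at level $\ell$ that are off at $\tilde X$.

Lemma 7(b) gives $|\mathcal X_0|\le S/9$. By Lemma 5, a nonfaulty register with at least $B/2$ inputs on is itself on. By (5) and induction,
$$
|\mathcal X_\ell|\le|\mathcal X_{\ell-1}|/2+S/9\le S/4 .
$$
At least $3S/4$ registers at level $K$ are therefore on, so $\|Z^+\|^2\ge3/16$. ∎

### C.4 Joining the gadgets

Give each nonleaf node $v$ an independent gadget with variable $X_v$. Give each nonroot node a scalar variable $a_v$, and set $a_{\rm root}=1$. Let $a^{(j)}$ collect the scalars at depth $j$. For a nonroot node $v$, let $z_v$ be the level-$K$ coordinate of its parent's gadget that corresponds to $v$.

Take a sufficiently small universal $\kappa_2\le c_0$, and put $\beta=\kappa_2/R$ and $\theta_2=\kappa_2\beta/100$. Let $\Pi_{v,i}$ be obtained from $G_{v,i}$ by Lemma 4. With $x$ denoting all the variables, define
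$$
V_i=\sum_{v\text{ nonleaf}}\Pi_{v,i}(a_v,X_v)+\sum_{v\ne\rm root}h(a_v,\kappa_2z_v^+)+\sum_{j=1}^T\rho_{\theta_2}\big(\|(a^{(j)})^+\|\big),
$$
and $F_i=\frac12\|x\|^2-V_i$. Write $V$ and $F$ for the averages.

**Lemma 9.** *If $\|\nabla F(x)\|\le\theta_2$, then $a_v>0$ for some leaf $v$.*

*Proof.* Fix a nonleaf node $v$ and put $e_v=\nabla_{X_v}F$. Then
$$
X_v=\beta a_v\nabla G_v\big(X_v/(\beta a_v)\big)+e_v'+e_v,\qquad\|e_v'\|\le C\kappa_2^2\|Z_v^+\|,
$$
where the first term is zero if $a_v\le0$, and $e_v'$ comes from the $h$-terms of the children. We claim that
$$
\|X_v\|\le\kappa_2a_v^++2\|e_v\|,\qquad \beta a_v^+\le4\|Z_v^+\|+2\|e_v\|/c_0 . \tag{10}
$$
The first inequality follows from $\|\nabla G_v\|\le R/2$.

If the second failed, we would have $\|Z_v^+\|<\beta a_v/4$ and $\|e_v\|<c_0\beta a_v/2$. For small $\kappa_2$, this implies $\|e_v'+e_v\|\le c_0\beta a_v$. Lemma 8 at $X_v/(\beta a_v)$ would then give $\|Z_v^+\|\ge\beta a_v/4$, a contradiction.

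Suppose that $a^{(j)}$ is on, as it is for $j=0$. Let $q$ collect the numbers $\kappa_2z_v^+$ at depth $j+1$. Taking Euclidean norms in (10) over the nodes at depth $j$ gives
$$
3\theta_2\le\frac{\kappa_2}4\Big(\frac\beta2-\frac{2\theta_2}{c_0}\Big)\le\|q\|\le\kappa_2(2\kappa_2+2\theta_2)\le\frac1{10}.
$$
By Lemma 4, the gadget at $v$ contributes at most $C\kappa_2^2a_v^+\le a_v^+/10$ to the derivative in $a_v$. Lemma 5 therefore shows that $a^{(j+1)}$ is on. By induction, $a^{(T)}$ is on. ∎

For different $v$, the functions $\Pi_{v,i}$ involve disjoint variables. Also $1/\theta_2=O(\sqrt\Lambda)$. By (9), the family $(V_i)$ is therefore mean-squared smooth with constant
$$
\mu_*=C\sqrt{\Lambda N/w},
$$
and each $V_i$ is $\mu_*\sqrt{N/(kw)}$-smooth.

Let $y$ now collect all amplifier variables. Let $\omega\in\mathbb R^{d_0}$ collect all other variables, namely the register coordinates and the $a_v$. The number $d_0$ does not depend on $D$. For small $\kappa_2$, the bounds on $G$, $h$ and $\rho$ give
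$$
|V|\le\|\omega\|^2/16+\sqrt T\|\omega\|+1,\qquad \|\nabla_\omega V\|\le\|\omega\|/8+2\sqrt T. \tag{11}
$$
They also give $\|\nabla_\omega V_i\|\le C_*(1+\|\omega\|)$, where $C_*$ depends only on $N$ and $T$.

### C.5 Hiding the coordinates

Let $U\in\mathbb R^{D\times d_0}$ have uniformly random orthonormal columns, independent of the keys. For $x'\in\mathbb R^D$, set
$$
\omega(x')=U^\top x'-\zeta\sqrt{1+\|x'\|^2}\;\mathbf 1,\qquad
\tilde F_i(y,x')=\tfrac12\|y\|^2+\tfrac12\|x'\|^2-V_i(y,\omega(x')).
$$
Choose $\zeta>0$ sufficiently small, independently of $D$, and below the bound in Lemma 7(c). Then the following three properties hold.

1. **Smoothness.** The Jacobian of $\omega$ has norm at most $2$. Its derivative has norm at most $C\zeta\sqrt{d_0}/\sqrt{1+\|x'\|^2}$. Since $\|\omega(x')\|\le2\|x'\|+1$, the extra term in the chain rule is at most $C\zeta\sqrt{d_0}\,C_*\le1$. Thus both smoothness bounds of C.4 hold for $\tilde F_i$, after enlarging $\mu_*$ by a constant factor.

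2. **Initial gap.** We have $\tilde F(0)=0$, and $\inf\tilde F\ge-CT$ by (11).

3. **Stationarity.** Suppose that $\|\nabla\tilde F(y,x')\|\le\theta_2/2$. Then (11) gives $\|x'\|\le C\sqrt T$. The vectors $U^\top\nabla_{x'}\tilde F$ and $\nabla_\omega F(y,\omega(x'))$ therefore differ by at most $C\zeta\sqrt{d_0T}\le\theta_2/2$, while the gradients in $y$ agree. By Lemma 9, some leaf coordinate of $\omega(x')$ is positive.

We next identify what a run can learn. Given the queried indices $i_1,i_2,\dots$, define opening times by induction on depth.

- The root opens at time $1$.
- If $v$ opens at time $t_v\le t$, the samples *seen at $v$* by time $t$ are $i_{t_v},\dots,i_t$.
- A symbol of $v$ opens once all samples in its label have been seen at $v$.
- A child opens together with its symbol.

Anything not yet open is *closed*. At time $t$, the *revealed vectors* are the keys at each node $v$ of the samples seen at $v$, together with the columns of $U$ belonging to open symbols and open nodes.

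For an unrevealed key or column $\xi$, let $\hat\xi$ be its projection onto the span of the revealed vectors in its copy of $\mathbb R^D$. Call a point *typical* if, for every such $\xi$, the block $x_\xi$ of the point in that copy satisfies
$$
|\langle x_\xi,\xi-\hat\xi\rangle|\le\zeta\|x_\xi\|.
$$

**Lemma 10.** *At a point that is typical at time $t$, all closed coordinates of $\omega$ are negative. The value and gradient of $\tilde F_{i_t}$ there can be computed from the point and the revealed vectors.*

*Proof.* For a column of $U$ we have $\hat\xi=0$, which gives the first claim. For a closed node $v$, both $a_v$ and $z_v$ are negative. Its gadget and its $h$-term therefore vanish together with their gradients.

At an open node, sample $i_t$ has been seen, so the linear term of $W_{i_t}$ uses only revealed keys. The hypothesis of Lemma 7(c) is invariant under positive scaling. Hence the amplifiers also use only revealed keys, and their closed outputs are nonpositive.

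A closed symbol $\tau$ above level $0$ has a closed input, so $q_\tau=0$. Thus $h(z_\tau,q_\tau)$ and its gradient vanish.

Every other occurrence of a closed coordinate in $V_{i_t}$, including in the cutoff, is through its positive part. By Lemma 3, it affects neither the value nor the gradient. In particular, $\nabla_\omega V_{i_t}$ is known and is supported on open coordinates, whose columns of $U$ are revealed. ∎

Fix the advice and the algorithm's random seed. Consider a simulated run in which every answer is computed from the revealed vectors as in Lemma 10, whether or not the query point is typical.

In this run, each query is determined by the vectors already revealed, and so is the choice of the vectors revealed next. Conditionally on the revealed vectors, the law of the others is therefore invariant under rotations that fix the revealed ones. Thus each $\xi-\hat\xi$ has a uniformly random direction in a space of dimension at least $D-d_0-N$. Its norm is at most $1+\sigma_E$.

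By Chebyshev's inequality, any one typicality condition fails with probability at most
$$
\frac{(1+\sigma_E)^2}{\zeta^2(D-d_0-N)}.
$$
Take a union bound over all keys and columns, the queries and the output, and the $2^Q$ advice strings. For sufficiently large $D$, with probability at least $0.99$, all these points are typical. On that event the real and simulated runs coincide, by induction on time, whatever advice is supplied.

### C.6 Conclusion

Set
$$
b=\frac{2\mu_*\sqrt\epsilon}{L\theta_2},\qquad f_i(x)=\frac{Lb^2}{\mu_*}\,\tilde F_i(x/b).
$$
This instance has the smoothness constants claimed in Theorem 2. Its initial gap is at most
$$
\frac{CT\mu_*\epsilon}{L\theta_2^2}\le\frac{CT\epsilon}{L}\,\Lambda^{3/2}\sqrt{N/w}\le\Delta
$$
when the constant in the definition of $T$ is small enough.

If the output $x$ is $\epsilon$-stationary, then $\|\nabla\tilde F(x/b)\|\le\theta_2/2$, so some leaf coordinate is positive. On the event above, Lemma 10 shows that this leaf is open.

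Let $t_0\le\dots\le t_T$ be the opening times along its path, and let $(A_1,\dots,A_T)$ be its history. Each $A_j$ answers the preceding history and is contained in $\{i_t:t_{j-1}\le t\le t_j\}$. Lemma 6 completes the proof of Theorem 2. ∎

## D Proofs of the lower bounds in Theorem 3 and of Corollary 1

Treat the layout as advice, and take $Q$ large enough to cover it and the query budget. The accuracy condition makes Theorem 2 applicable for every $w\ge1$. In each construction below, $k$ and $w$ do not depend on the layout. The system itself may depend on it, because Theorem 2 covers all systems at once.

Suppose that $k\ge16M$ and that each block meets at most $u$ sets of a system. At the start of a sweeping interval, the cache meets at most $k/16$ sets. The interval therefore contains at least $k/(16u)$ reads, and different intervals contain different reads. An algorithm that succeeds with probability $2/3$ thus needs a budget of at least
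$$
c\,\frac ku\sqrt{\frac wN}\cdot\frac{L\Delta}{\epsilon\ln^{3/2}N}. \tag{12}
$$
We bound the coefficient $(k/u)\sqrt{w/N}$ in three ways.

**Individual samples.** Take $k=N$, $w=1$ and $u=m$. The coefficient is $n/\sqrt N$. This uses only the fact that a read delivers at most $m$ samples. It therefore holds at any redundancy and with rewriting.

**Samples stored once.** Let $\alpha>0$. At least $\alpha N$ samples are stored exactly once. Put $k=\alpha n+16M$. If $k>\alpha N$, the first term of $\Phi$ is at most $4n/\sqrt N$, so it is already covered.

Otherwise, let $w=\lfloor\alpha N/k\rfloor\ge\alpha N/(2k)$. Sort the singly stored samples by their block, and cut the first $kw$ of them into consecutive runs of length $w$. A block meets at most $m/w+2\le4k/(\alpha n)$ runs. The coefficient is therefore at least
$$
\frac{\alpha n}4\sqrt{\frac\alpha{2k}}\ge\frac{c\,n\alpha^{3/2}}{\sqrt{\alpha n+M}} .
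$$

**Samples stored at most twice.** Since $r\le2$, there are at least $N/2$ such samples. Assign each its first and second block, taking these equal if it is stored once. Put
$$
q=\lceil4\sqrt M\rceil,\qquad k=q^2\le N/2,\qquad w=\lfloor N/(2k)\rfloor\ge N/(4k).
$$
Sort $kw$ of these samples by their first block, and cut them into $q$ strips of length $qw$. Sort each strip by second block, and cut it into $q$ runs of length $w$.

As a first block, any block meets at most $m/(qw)+2$ strips, and hence at most $m/w+2q$ runs. As a second block, it also meets at most $m/w+2q$ runs. We may therefore take $u=8q^2/n+4q$. The coefficient is at least
$$
\frac{q}{2u}\ge c\min\{1,\;n/\sqrt M\}.
$$

The second bound gives the first term of $\Phi$. Its second term follows from the first bound when $N\le n^2$, and from the third bound otherwise. This proves Theorem 3. ∎

For Corollary 1, substitute $m\le n$ and $M=O(n)$ in Theorem 3. Only the first two lower bounds are needed, and they have $kw=N$ and $kw\ge\alpha N/2$, respectively. For fixed $r$, the individual smoothness constants in Theorem 2 are therefore $O(L)$. Rescaling by a constant factor proves the last assertion, with the constant in the accuracy condition allowed to depend on $r$. ∎
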